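# On the Burn-In of Differential Estimation, and Combining Generative with Discriminative Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Niculescu-Mizil and Ravikumar compared generative and discriminative estimators by their *burn-in*, the sample size at which the $\ell_\infty$ rate $\sqrt{\log p/n}$ takes hold. We ask whether one estimator can have a shorter burn-in than either approach permits. Consider two overlapping Gaussian graphical models of degree $d$, whose difference has $s$ nonzero entries, at most $k$ per row. For $n\gtrsim d\log p$, we determine the minimax $\ell_\infty$ rate for the difference, up to a factor $(\log p)^{1/4}$ in one narrow window and up to constants elsewhere. Up to logarithms, the optimal burn-in is $k^2+\min\{s,\,kd,\,d^{3/2}\}$. This can be polynomially smaller than what either sparsity assumption allows alone. We attain the first two branches in polynomial time, and prove a low-degree lower bound against the third.

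## 1 Introduction

Suppose that two classes follow Gaussian graphical models with precision matrices $\Theta_0$ and $\Theta_1$. The coefficients of the Bayes classifier form the differential parameter $\Delta=\Theta_1-\Theta_0$. A *generative* estimator fits each model and subtracts, relying on the sparsity $d$ of their rows. A *discriminative* estimator fits $\Delta$ directly, relying on its sparsity $s$. Extending the comparison of Ng and Jordan [1], Prasad et al. [2] showed that both reach the entrywise rate $\sqrt{\log p/n}$. In their bounds, the first does so after order $d^2\log p$ samples, and the second after a number that is polynomial in $s$. Their conclusion is a rule for choosing between the two. However, the choice only arises when both sparsity assumptions hold, and then one could use them together. *Is it ever possible to do better than the better of the two approaches?*

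We show that it is, and find by how much. The answer involves a third quantity, the largest number $k$ of changes at one node. When the classes overlap, the optimal burn-in is, up to logarithms,
$$k^2+\min\{s,\ kd,\ d^{3/2}\}.$$
The branches $kd$ and $d^{3/2}$ need both assumptions. One consequence is that the *change* in an edge weight can be estimated at rate $n^{-1/2}$ for degrees up to about $n^{2/3}$. For the edge weight itself, this is impossible beyond degree about $n^{1/2}$ [3].

The upper bounds rest on a way of controlling the population gradient of a quadratic loss, which we call calibration. It needs no irrepresentability condition and no $\ell_\infty$ bound on an inverse Hessian. The main lower bound hides a sparse graph of changes inside a hidden neighborhood that the two classes share. We also show that the advantage of combining the assumptions shrinks as the classes separate, and vanishes once their Kullback–Leibler divergence reaches $d^2$.

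## 2 Background and Setup

For each $y\in\{0,1\}$ we observe $n$ independent samples from $\mathcal N(0,\Sigma_y)$ on $\mathbb R^p$, where $\Sigma_y=\Theta_y^{-1}$. For matrices, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are entrywise norms. Fix $M\ge3$. Let $\mathcal P(d,k,s,R)$ consist of the pairs $(\Theta_0,\Theta_1)$ such that:

- each $\Theta_y$ has spectrum in $[1/M,M]$ and at most $d$ nonzero entries per row;
- $\Delta$ has at most $s$ nonzero entries, and at most $k$ per row;
- $\|\Delta\|_F\le R$.

The symmetrized Kullback–Leibler divergence is $\frac12\operatorname{tr}(\Delta\Sigma_0\Delta\Sigma_1)\asymp\|\Delta\|_F^2$. We call the classes *overlapping* when $R=1$, in which case the Bayes error is bounded away from zero. Write
$$\lambda=\sqrt{\log p/n},\qquad q=\min\{s,kd\}.$$
Constants $c,C$ depend only on $M$. Throughout, for a sufficiently large $C_0=C_0(M)$, we assume
$$1\le k\le\min\{d,s\},\qquad 1\le R\le\sqrt s,\qquad p\ge\max\{d^3,C_0\},\qquad n\ge C_0\,d\log p.\tag{1}$$
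The minimax error $\mathfrak M$ is the infimum of those $\epsilon$ for which some estimator has $\|\widehat\Delta-\Delta\|_\infty\le\epsilon$ with probability at least $3/4$ throughout $\mathcal P(d,k,s,R)$. Estimators may depend on the parameters of the class.

**Generative Estimation.** The column $\Theta_0e_i$ minimizes the expectation of
$$\ell(u;x)=\tfrac12(u^Tx)^2-u^Te_i,\qquad x\sim\mathcal N(0,\Sigma_0),\tag{2}$$
and likewise for $\Theta_1$. The minimax $\ell_\infty$ error for either matrix is of order $\lambda+d\lambda^2$ [3], so the individual models do require a burn-in of $d^2\log p$.

**Discriminative Estimation.** We have the identity
$$\Sigma_0\Delta\Sigma_1=\Sigma_0-\Sigma_1,\tag{3}$$
which is the basis of [4, 5]. It shows that $\Delta$ minimizes, over $D\in\mathbb R^{p\times p}$, the expectation of
$$\ell(D;x,x')=\tfrac12(x^TDx')^2-x^TDx+x'^TDx',\tag{4}$$
where $x$ and $x'$ are independent samples from classes $0$ and $1$.

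**Outline.** Section 3 develops calibration. Section 4 applies it to both losses and proves matching lower bounds for overlapping classes. Section 5 treats separated classes and single entries. Full proofs are in the appendices.

## 3 Calibration

Let $\ell(\theta;z)$ be a loss on a Euclidean space such that $\mathbb E\nabla\ell(\theta;z)=\Gamma(\theta-\theta^*)$. Here $\Gamma$ is an unknown self-adjoint operator with spectrum in $[1/\Lambda,\Lambda]$. Let $\mathcal F=-\mathcal F$ be a finite set of test directions.

**Definition 1.** *A point $\theta$ is $\epsilon$-calibrated on $\mathcal F$ if $\max_{f\in\mathcal F}\langle f,\Gamma(\theta-\theta^*)\rangle\le\epsilon$.*

The optimality conditions of a penalized estimator control its empirical gradient. Definition 1 concerns the population gradient, which is what determines the bias on fresh data.

**Theorem 1.** *Suppose that we are given $\theta_0$ with $\|\theta_0-\theta^*\|\le r$, and that $\mathbb E\langle f,\nabla\ell(\theta;z)\rangle^2\le\sigma^2$ whenever $f\in\mathcal F$ and $\|\theta-\theta_0\|\le\Lambda^2r$. From $n$ samples one can compute $\bar\theta$ with $\|\bar\theta-\theta_0\|\le\Lambda^2r$ which, with probability at least $1-\alpha$, is $\epsilon$-calibrated on $\mathcal F$ for*
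$$\epsilon=3\sigma\sqrt{\log(|\mathcal F|/\alpha)/n}.$$
*The running time is polynomial in $n$, $|\mathcal F|$ and the dimension.*

*Proof sketch.* We keep multiplicative weights on $\mathcal F$. Since $\Gamma$ is positive definite, moving far enough against the weighted average direction makes the weighted gradient nonpositive, whatever $\Gamma$ is. The average of these responses is calibrated. See Appendix A. $\square$

**Discussion.** The argument is Blackwell approachability with an exponential potential [6], combined with Catoni's device for working with only two moments [7]. Online-to-batch arguments of this kind are used for multicalibration [8]. The feature we need is that calibration preserves the $\ell_2$ accuracy of the starting point up to a constant.

## 4 $\ell_\infty$-rates for Overlapping Classes

### 4.1 Hybrid Estimation

Split each sample into four folds of size $\lfloor n/4\rfloor$, and write $\widehat\Sigma_y$ for the sample covariance of the fold in use. The first two folds give calibrated generative estimates.

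**Lemma 1.** *For any $R$, one can compute in polynomial time vectors $u_i,v_i$ such that, with probability at least $1-p^{-2}$, the residuals $a_i=\Sigma_0u_i-e_i$ and $b_i=\Sigma_1v_i-e_i$ satisfy, for all $i$,*
$$\|a_i\|_2,\ \|b_i\|_2\le C\sqrt d\,\lambda,\qquad\|a_i\|_\infty,\ \|b_i\|_\infty\le C\lambda.$$

Put $\delta_i=\Delta e_i$. By (3),
$$u_i^T(\Sigma_0-\Sigma_1)v_j=\Delta_{ij}+\delta_i^Tb_j+a_i^T\delta_j+a_i^T\Delta b_j.\tag{5}$$
The third fold gives discriminative estimates, with which we remove the last three terms.

**Lemma 2.** *Let $R=1$. Given the event of Lemma 1, the following hold with probability at least $1-p^{-2}$.*

*(a) One can compute in polynomial time vectors $\widehat\delta_i$ with $\max_i\|\widehat\delta_i-\delta_i\|_1\le Ck\lambda$.*

*(b) One can compute a matrix $\bar D$ with $\|\bar D\|_F\le C$ and $\max_{i,j}|a_i^T(\Delta-\bar D)b_j|\le Cd^{3/2}\lambda^3$.*

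On the fourth fold, let $\widehat a_i=\widehat\Sigma_0u_i-e_i$ and $\widehat b_j=\widehat\Sigma_1v_j-e_j$. For $D\in\{0,\bar D\}$, define
$$\widehat\Delta_{ij}=u_i^T(\widehat\Sigma_0-\widehat\Sigma_1)v_j-\widehat\delta_i^T\widehat b_j-\widehat a_i^T\widehat\delta_j-\widehat a_i^TD\,\widehat b_j.\tag{6}$$

**Theorem 2.** *Let $R=1$. With probability at least $1-1/p$,*
$$\|\widehat\Delta-\Delta\|_\infty\le C(\lambda+k\lambda^2)+C\begin{cases}\sqrt q\,\lambda^2&\text{if }D=0,\\ d^{3/2}\lambda^3&\text{if }D=\bar D.\end{cases}$$
*The first estimator runs in polynomial time, and the second in time $p^{O(d)}\operatorname{poly}(n)$.*

### 4.2 Lower Bounds

**Theorem 3.** *For every $R$,*
$$\mathfrak M\ge c\left[\lambda+k\lambda^2+\lambda^2\min\Big\{\sqrt q,\ d^{3/2}\lambda,\ \frac q{\sqrt n}\Big\}+\frac{\min\{R,d\}}n\right].$$

*Proof sketch.* For the third term, both classes join node 1 weakly to a random set $S$ of about $d$ nodes. In class 1 only, we add a weak random regular graph on $S$. Keeping the variance of node 1 equal to one then forces a change in $\Theta_{11}$, although neither structure can be detected. See Appendix D. $\square$

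**Corollary 4.** *(Minimax rate and burn-in) Let $R=1$. Then*
$$\mathfrak M\asymp\sqrt{\frac{\log p}n}+\frac{k\log p}n+\min\left\{\frac{\sqrt s\,\log p}n,\ \frac{\sqrt{kd}\,\log p}n,\ \Big(\frac{d\log p}n\Big)^{3/2}\right\},$$
*except that for $n/\log p<q<n$ the lower bound may lose a factor $(\log p)^{1/4}$. Moreover, with*
$$B=k^2+\min\{s,\,kd,\,d^{3/2}\},$$
*we have $\mathfrak M\le C\lambda$ if $n\ge B\log p$, while $\mathfrak M/\lambda\to\infty$ if $n=o(B\sqrt{\log p})$.*

*Proof.* Compare Theorems 2 and 3. If $q\ge n$, then $q/\sqrt n\ge\sqrt q$. If $q\le n/\log p$, then $\sqrt q\lambda^2\le\lambda$. In every case, $\lambda+\lambda^2q/\sqrt n\ge2\sqrt q\,\lambda^2(\log p)^{-1/4}$. The last two claims follow on dividing the bounds of the two theorems by $\lambda$. $\square$

If only $d$ and $s$ are specified, the worst case is $k=\min\{d,s\}$ and $B\asymp\min\{d,s\}^2$. In that parametrization, choosing between the two assumptions is optimal. The picture changes when the changes are spread over many nodes.

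For example, take $p=n^3$, $d=n^{0.6}$, $k=n^{0.45}$ and $s=n^2$. Ignoring logarithms, Corollary 4 gives the following.

| Sparsity assumed | Best possible $\ell_\infty$ error |
|---|---|
| Of $\Delta$ only (enlarge $d$ to $n/(C_0\log p)$) | at least $n^{-0.275}$ |
| Of $\Theta_0,\Theta_1$ only (enlarge $k$ to $d$) | at least $n^{-0.4}$ |
| Of both | $n^{-0.5}$ |

The polynomial-time estimator guarantees $n^{-0.475}$ here. The next result shows that its bound is the right one for low-degree polynomials, a standard proxy for efficient algorithms [9].

**Theorem 5.** *Suppose that $q\lambda^2\ge1$, and let $P$ be the law of the data when $\Theta_0=\Theta_1=I$. There is a mixture $Q$ of laws from $\mathcal P(d,k,s,1)$, each with $\Delta_{11}\ge c\sqrt q\,\lambda^2$, such that every polynomial $f$ in the data of degree at most $c\,q\lambda^2\log p$ satisfies*
$$|\mathbb E_Qf-\mathbb E_Pf|\le\tfrac12\sqrt{\operatorname{Var}_Pf}.$$

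This is evidence of a computational gap for $\sqrt d\ll k\ll d$. It does not rule out all polynomial-time algorithms.

**Related Work.** The closest result is that of Ren et al. [3] for a single model. Our term $k\lambda^2$ comes from their hidden-star construction, and our third term builds on it. Entrywise two-sample inference from separate nodewise fits [10] needs $d$ below about $\sqrt n$.

Direct estimators obtain entrywise guarantees under coherence or irrepresentability conditions [4, 5, 11], or under a bounded density ratio and a sparse inverse Hessian [12]. Zhao et al. [13] give a minimax rate for the differential network when its $L_1$ norm is bounded. Fused penalties [14, 15] use both kinds of sparsity, but we know of no earlier result showing that this improves the minimax entrywise rate.

Estimating a second-order remainder, as the last term of (6) does, is the idea behind higher-order influence functions [16]. The gap suggested by Theorem 5 resembles the one for sparse principal components [17].

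Finally, the bounds of [2] assume irrepresentability and involve $\ell_\infty$ operator norms, whereas we bound only the spectrum. This matters for the lower bounds: if the rows of $\Theta_y$ have bounded $\ell_1$ norm, CLIME [18] attains the rate $\lambda$ after order $\log p$ samples.

## 5 Rates for Separated Classes and Single Entries

### 5.1 Separated Classes

**Theorem 6.** *For every $R$, a polynomial-time estimator has $\|\widehat\Delta-\Delta\|_\infty\le C\lambda$ with probability at least $1-1/p$, provided that*
$$n\ge C\big(k^2+\min\{s,kd\}+\min\{R,d\}^2\big)\log p.$$

By Theorem 3, the rate $\lambda$ is unattainable when $n\log p=o(B+\min\{R,d\}^2)$. Hence for $k\le\sqrt d$, Theorem 6 gives the optimal burn-in at every separation, up to a factor $\log^2p$. For $R\ge d$, the generative burn-in $d^2$ is optimal up to logarithms, even if $k=1$. We do not know whether the branch $d^{3/2}$ remains attainable for $k\gg\sqrt d$ when $R$ grows.

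### 5.2 Single Entries

**Corollary 7.** *Let $R=1$, $p\to\infty$, $k\log p=o(n^{1/2})$ and $d\log p=o(n^{2/3})$. For any entry $(i,j)$, the estimator (6) with $D=\bar D$ satisfies*
$$\frac{\sqrt{n/4}\,(\widehat\Delta_{ij}-\Delta_{ij})}{\sigma_{ij}}\ \Rightarrow\ \mathcal N(0,1),\qquad\sigma_{ij}^2=\sum_{y=0,1}\big(\Theta_{y,ii}\Theta_{y,jj}+\Theta_{y,ij}^2\big).$$

The exponent $2/3$ is sharp. The construction behind the third term of Theorem 3 concerns the single entry $\Delta_{11}$. When $q\ge n$ and $d\log p\gg n^{2/3}$, it rules out the rate $n^{-1/2}$ for that entry.

## References

[1] A. Ng, M. Jordan. On discriminative vs. generative classifiers. *NIPS*, 2001.

[2] A. Prasad, A. Niculescu-Mizil, P. Ravikumar. On separability of loss functions, and revisiting discriminative vs generative models. *NIPS*, 2017.

[3] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

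[4] S. D. Zhao, T. T. Cai, H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

[5] H. Yuan, R. Xi, C. Chen, M. Deng. Differential network analysis via lasso penalized D-trace loss. *Biometrika*, 2017.

[6] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.

[7] O. Catoni. Challenging the empirical mean and empirical variance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.

[8] V. Gupta, C. Jung, G. Noarov, M. Pai, A. Roth. Online multivalid learning. *ITCS*, 2022.

[9] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636.

[10] Y. Xia, T. Cai, T. T. Cai. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika*, 2015.

[11] S. Liu, T. Suzuki, R. Relator, J. Sese, M. Sugiyama, K. Fukumizu. Support consistency of direct sparse-change learning in Markov networks. *Ann. Statist.*, 2017.

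[12] B. Kim, S. Liu, M. Kolar. Two-sample inference for high-dimensional Markov networks. *JRSS B*, 2021.

[13] B. Zhao, C. Ma, M. Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624.

[14] P. Danaher, P. Wang, D. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *JRSS B*, 2014.

[15] E. Belilovsky, G. Varoquaux, M. Blaschko. Testing for differences in Gaussian graphical models. *NIPS*, 2016.

[16] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

[17] Q. Berthet, P. Rigollet. Optimal detection of sparse principal components in high dimension. *Ann. Statist.*, 2013.

[18] T. T. Cai, W. Liu, X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

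[19] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[20] A. Amit, N. Linial. Random graph coverings I. *Combinatorica*, 2002.

## A Proof of Theorem 1

Let $\varphi(x)=1+x+x^2/2>0$. Since $\varphi(x)\varphi(-x)=1+x^4/4$, we have $1/\varphi(x)\le\varphi(-x)$.

Set $\eta=\sigma^{-1}\sqrt{\log(|\mathcal F|/\alpha)/n}$ and $w_{f,1}=1$. For $t=1,\dots,n$, define
$$g_t=\sum_fw_{f,t}\,f,\qquad\theta_t=\theta_0-\Lambda^2r\frac{g_t}{\|g_t\|},\qquad w_{f,t+1}=w_{f,t}\,\varphi\big(\eta\langle f,\nabla\ell(\theta_t;z_t)\rangle\big),$$
with $\theta_t=\theta_0$ if $g_t=0$. Output $\bar\theta=\frac1n\sum_{t=1}^n\theta_t$, which lies within $\Lambda^2r$ of $\theta_0$.

Let $m_{f,t}=\langle f,\Gamma(\theta_t-\theta^*)\rangle$, which is determined by $z_1,\dots,z_{t-1}$. Then
$$\sum_fw_{f,t}m_{f,t}=\langle g_t,\Gamma(\theta_t-\theta^*)\rangle\le\Lambda r\|g_t\|-\Lambda^2r\,\Lambda^{-1}\|g_t\|=0.$$
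Given the past, the factor that multiplies $w_{f,t}$ has mean at most $1+\eta m_{f,t}+\eta^2\sigma^2/2$. Its reciprocal has mean at most $\exp(-\eta m_{f,t}+\eta^2\sigma^2/2)$. Iterating these two bounds gives
$$\mathbb E\sum_fw_{f,n+1}\le|\mathcal F|e^{n\eta^2\sigma^2/2},\qquad\mathbb E\sum_f\frac{e^{\eta\sum_tm_{f,t}}}{w_{f,n+1}}\le|\mathcal F|e^{n\eta^2\sigma^2/2}.$$
By Cauchy–Schwarz, $\mathbb E\sum_f\exp(\frac\eta2\sum_tm_{f,t})$ obeys the same bound. Markov's inequality now shows that, with probability at least $1-\alpha$,
$$\max_f\langle f,\Gamma(\bar\theta-\theta^*)\rangle=\max_f\frac1n\sum_tm_{f,t}\le\frac{2\log(|\mathcal F|/\alpha)}{\eta n}+\eta\sigma^2=\epsilon.\qquad\square$$

## B Proofs of Lemmas 1 and 2

Consider a fold of size $n'\ge\log p$, and put $W_y=\widehat\Sigma_y-\Sigma_y$ and $\lambda'=\sqrt{\log p/n'}$. For fixed $x,x',D$, with probability at least $1-p^{-6}$,
$$|x^TW_yx'|\le C\lambda'\|x\|_2\|x'\|_2,\qquad|x^TW_0DW_1x'|\le C\lambda'^2\|D\|_F\|x\|_2\|x'\|_2.\tag{7}$$
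The first bound is Bernstein's inequality. Applied to each row of $D$, it gives $\|DW_1x'\|_2\le C\lambda'\|D\|_F\|x'\|_2$. Applying it once more, conditionally on $W_1$, gives the second bound. We use (7) only $O(p^2)$ times per fold, with arguments determined by the true parameters and earlier folds.

We also use the following consequence of [19, Theorem 1]. On a fold of size $\lfloor n/4\rfloor$, with probability at least $1-Ce^{-cn}$,
$$\|w\|_2\le C(w^T\widehat\Sigma_yw)^{1/2}+C\lambda\|w\|_1\quad\text{for all }w\in\mathbb R^p.\tag{8}$$

**Proof of Lemma 1.** On the first fold, minimize $\|u\|_1$ subject to $\|\widehat\Sigma_0u-e_i\|_\infty\le C\lambda$, as in [18]. By (7), $\Theta_0e_i$ is feasible. The error $w$ therefore satisfies $\|w\|_1\le2\sqrt d\|w\|_2$ and $w^T\widehat\Sigma_0w\le C\lambda\|w\|_1$. Since $d\lambda^2\le1/C_0$, inequality (8) yields $\|w\|_2\le C\sqrt d\lambda$.

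On the second fold, apply Theorem 1 to the loss (2) from this starting point, with $\mathcal F=\{\pm e_l\}$, $r=C\sqrt d\lambda$ and $\alpha=p^{-4}$. The relevant points have bounded norm, so $\sigma\le C$. The output $u_i$ satisfies $\|u_i-\Theta_0e_i\|_2\le C\sqrt d\lambda$ and $\|a_i\|_\infty\le C\lambda$. The same procedure in class 1 gives $v_i$. $\square$

**Proof of Lemma 2(a).** Applying Cauchy–Schwarz to each row gives
$$\|\Delta x\|_2\le\sqrt k\,\|\Delta\|_F\|x\|_\infty.\tag{9}$$
Thus $\zeta=\Delta a_i$ has $\|\zeta\|_2\le C\sqrt k\lambda$. Transposing (3) shows that $(\Sigma_0-\Sigma_1)u_i=\Sigma_1(\delta_i+\zeta)$.

Let $g=(\widehat\Sigma_0-\widehat\Sigma_1)u_i$. For a suitable $\mu=C\lambda$, (7) gives
$$\|g-\widehat\Sigma_1(\delta_i+\zeta)\|_\infty\le\mu/2,\qquad\zeta^T\widehat\Sigma_1\zeta\le Ck\lambda^2.$$
Let $\widehat\delta_i$ minimize $\frac12x^T\widehat\Sigma_1x-g^Tx+\mu\|x\|_1$. Suppose that the objective at $\delta_i+w$ is at most its value at $\delta_i$. We have $\|\delta_i+w\|_1-\|\delta_i\|_1\ge\|w\|_1-2\sqrt k\|w\|_2$ and $w^T\widehat\Sigma_1\zeta\le\frac14w^T\widehat\Sigma_1w+\zeta^T\widehat\Sigma_1\zeta$. Therefore
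$$\tfrac14w^T\widehat\Sigma_1w+\tfrac\mu2\|w\|_1\le Ck\lambda^2+2\mu\sqrt k\|w\|_2.$$
By (8) and $k\lambda^2\le1/C_0$, the last term is at most $\frac14w^T\widehat\Sigma_1w+Ck\mu^2+\frac\mu4\|w\|_1$. Hence $\|w\|_1\le Ck\lambda$. This proves both that a minimizer exists and that it obeys the bound. $\square$

**Proof of Lemma 2(b).** Consider every subspace spanned by $d$ coordinate vectors together with one of the $u_i$ or $v_i$. Take a $1/4$-net of size at most $9^{d+1}$ in the unit sphere of each. Let $\mathcal F$ consist of all $\pm hh'^T$ with $h,h'$ in the union of the nets, so that $\log|\mathcal F|\le Cd\log p$.

For the loss (4) we have $\Gamma D=\Sigma_0D\Sigma_1$, whose spectrum lies in $[M^{-2},M^2]$. The gradient is $(x^TDx')xx'^T-xx^T+x'x'^T$. Since $\mathbb E(x^TDx')^4\le C\|D\|_F^4$, its inner product with any $f\in\mathcal F$ has second moment at most $C(1+\|D\|_F^2)$. Theorem 1, with $\theta_0=0$, $r=1$ and $\alpha=p^{-4}$, gives a matrix $\bar D$ with $\|\bar D\|_F\le M^4$ that is $C\sqrt d\lambda$-calibrated on $\mathcal F$.

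The norm of a bilinear form is at most twice its maximum over two $1/4$-nets. So for all $h$ and $h'$ lying in any two of our subspaces,
$$|h^T\Sigma_0(\Delta-\bar D)\Sigma_1h'|\le C\sqrt d\lambda\,\|h\|_2\|h'\|_2.$$
The columns of $\Theta_y$ are $d$-sparse, so we may take $h=u_i-\Theta_0e_i$ and $h'=v_j-\Theta_1e_j$. Both have norm at most $C\sqrt d\lambda$, and $\Sigma_0h=a_i$, $\Sigma_1h'=b_j$. $\square$

## C Proofs of Theorem 2 and Corollary 7

By (5) and (6), $\widehat\Delta_{ij}-\Delta_{ij}=T_1-T_2-T_3+T_4$, where
$$\begin{aligned}
T_1&=u_i^TW_0(v_j-\delta_j)-(u_i+\delta_i)^TW_1v_j,\\
T_2&=(\widehat\delta_i-\delta_i)^T\widehat b_j+\widehat a_i^T(\widehat\delta_j-\delta_j),\\
T_3&=a_i^TDW_1v_j+u_i^TW_0Db_j+u_i^TW_0DW_1v_j,\\
T_4&=a_i^T(\Delta-D)b_j.
\end{aligned}$$

**Proof of Theorem 2.** By (7), each of $|T_1|$, $|T_3|$, $\|\widehat a_i\|_\infty$ and $\|\widehat b_j\|_\infty$ is at most $C\lambda$. Lemma 2(a) then gives $|T_2|\le Ck\lambda^2$. If $D=\bar D$, Lemma 2(b) bounds $T_4$. If $D=0$, then $\|\Delta\|_1\le\sqrt s$ and (9) give
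$$|T_4|\le\min\big\{\sqrt s\,\|a_i\|_\infty\|b_j\|_\infty,\ \sqrt k\,\|a_i\|_2\|b_j\|_\infty\big\}\le C\sqrt q\,\lambda^2.\qquad\square$$

**Proof of Corollary 7.** The hypotheses make $T_2$ and $T_4$ of order $o_P(n^{-1/2})$. Put $T_1^*=(\Theta_0W_0\Theta_0-\Theta_1W_1\Theta_1)_{ij}$. Given the first three folds, on the events of Lemmas 1 and 2, both $T_3$ and $T_1-T_1^*$ have second moment at most $C(d\lambda^2/n+n^{-2})=o(1/n)$. Finally, $T_1^*$ is an average of $\lfloor n/4\rfloor$ independent centered variables with variance $\sigma_{ij}^2\ge2M^{-2}$ and bounded fourth moments. Lyapunov's theorem applies. $\square$

## D Proof of Theorem 3

For each term we construct a law $P$ from the class and a mixture $Q$ of such laws with $\chi^2(Q\|P)\le1/4$. Their total variation distance is then at most $1/4$. If the differential parameter of every component is at $\ell_\infty$ distance at least $\omega$ from that of $P$, it follows that $\mathfrak M\ge\omega/2$. Below, $c_0$ is a small absolute constant, and the constants $C$ do not depend on it.

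Unless stated otherwise, $P$ corresponds to $\Theta_0=\Theta_1=I$. Suppose that the components have $\Sigma_y=I+K_y$ with $\|K_y\|_{\rm op}\le1/4$. Gaussian integration gives
$$1+\chi^2(Q\|P)=\mathbb E\prod_y\det(I-K_yK_y')^{-n/2},\tag{10}$$
where primes denote an independent copy.

Let $J=|S\cap S'|$ for independent uniform $m$-subsets of a set of size $N$. Hoeffding's comparison with sampling with replacement gives $\mathbb Ex^J\le\exp(m^2(x-1)/N)$ for $x\ge1$. For $N\ge p-1$ and $m\le d\le p^{1/3}$, there is therefore an absolute $\gamma>0$ such that
$$\mathbb Ep^{\gamma J}\le\exp\big(2p^{-1/3}(p^\gamma-1)\big)\le5/4.\tag{11}$$

**The first term.** Take $K_0=0$ and $K_1=c_0\lambda e_le_l^T$, with $l$ uniform. Then (10) is at most $\mathbb Ep^{c_0^2J}$ with $m=1$, and $\|\Delta\|_\infty\ge c_0\lambda/2$.

**The third term: construction.** We may assume that $q\lambda^2\ge1$, since otherwise the first term dominates. Then $q\ge C_0d$, so $d\ge k\ge C_0$. Let $\nu=\lfloor q/(4d)\rfloor$, and let $m=r(\nu+1)$ be the largest multiple of $\nu+1$ that is less than $d$. Then
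$$m\ge d/2,\qquad1\le\nu\le k/4,\qquad q/16\le m\nu\le q/4.$$

Choose a uniform $m$-subset $S$ of $\{2,\dots,p\}$ and divide it into $\nu+1$ groups of size $r$. Join every two groups by an independent uniform perfect matching. The result is a random lift of a complete graph [20], and is $\nu$-regular on $S$. Let $A$ be its adjacency matrix. Since $r!/(r-t)!\ge(r/e)^t$, any $t$ given pairs in $S$ are all edges with probability at most $(e/r)^t$.

For a vector $a$ and a matrix $\Omega\succ0$ indexed by $\{2,\dots,p\}$, put $\beta=\Omega^{-1}a$ and
$$\Theta(a,\Omega)=\begin{pmatrix}1+a^T\beta&-a^T\\-a&\Omega\end{pmatrix},\quad\text{so that}\quad\Theta(a,\Omega)^{-1}=\begin{pmatrix}1&\beta^T\\\beta&\Omega^{-1}+\beta\beta^T\end{pmatrix}.$$
Set
$$\tau=c_0\lambda,\qquad a=\tau\mathbf 1_S,\qquad\epsilon^2=c_0^2\min\Big\{\frac1{m\nu},\ \frac{m\lambda^2}{\nu^2},\ \frac1n\Big\},\qquad\rho=\nu\epsilon,$$
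and take $\Theta_0=\Theta(a,I)$ and $\Theta_1=\Theta(a,I-\epsilon A)$. Both $\|a\|_2$ and $\rho$ are at most $c_0$, so $\|K_y\|_{\rm op}\le1/4$.

Since $Aa=\nu a$, the matrix $\Delta$ consists of the block $-\epsilon A$ and the entry
$$\Delta_{11}=\frac{m\tau^2\rho}{1-\rho}\ge c_0^2\lambda^2m\nu\epsilon\ge c\lambda^2\min\Big\{\sqrt q,\ d^{3/2}\lambda,\ \frac q{\sqrt n}\Big\}.$$
The rows of $\Theta_y$ have at most $m+1\le d$ nonzero entries. The matrix $\Delta$ has $m\nu+1\le s$ nonzero entries, at most $\nu\le k$ per row, and $\|\Delta\|_F^2=m\nu\epsilon^2+\Delta_{11}^2\le1$. So the pair lies in $\mathcal P(d,k,s,1)$.

**The third term: the determinant.** Consider class 1 and drop the subscript. Padding with zeros, write $K=H+F$, where
$$H=e_1\beta^T+\beta e_1^T+\beta\beta^T,\qquad F=\sum_{j\ge1}(\epsilon A)^j,\qquad0\le\beta\le2\tau\mathbf 1_S.$$
All entries are nonnegative, and $F$ is supported on $S\times S$. The matrix $(\epsilon A)^j$ has entries at most $\epsilon\rho^{j-1}$ and row sums at most $\rho^j$. It follows that:

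- $F$ has entries at most $2\epsilon$ and row sums at most $2\rho$;
- $G=F-\epsilon A$ and $F^2$ have entries at most $4\epsilon\rho$ and row sums at most $4\rho^2$.

The first two constraints on $\epsilon$ give $\epsilon\rho^3=(\nu\epsilon^2)\rho^2\le(c_0^2/m)(c_0^2m\lambda^2)\le\tau^2$. Hence
$$\operatorname{tr}(GG')\le16J\tau^2,\qquad\|FF'\|_F^2=\operatorname{tr}(F^2F'^2)\le16J\tau^2.\tag{12}$$

Let $\mathcal V=\{1\}\cup(S\cap S')$ and $X=K_{\mathcal V}K'_{\mathcal V}$, where the subscript denotes a principal submatrix. Only indices in $\mathcal V$ contribute to $\operatorname{tr}((KK')^j)$. Using $|\operatorname{tr}X^j|\le\|X\|_F^2\|X\|_{\rm op}^{j-2}$ for $j\ge2$, we get
$$-\log\det(I-KK')=\sum_{j\ge1}\frac{\operatorname{tr}X^j}j\le\operatorname{tr}(KK')+\|X\|_F^2.$$
We have $\|H_{\mathcal V}\|_F^2\le CJ\tau^2$, so (12) gives
$$\|X\|_F\le\|H_{\mathcal V}\|_F+\|H'_{\mathcal V}\|_F+\|FF'\|_F\le C\sqrt J\,\tau.$$
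Next,
$$\operatorname{tr}(KK')=2\beta^T\beta'+(\beta^T\beta')^2+\beta^TF'\beta+\beta'^TF\beta'+\operatorname{tr}(FF').$$
Each of the first four terms is at most $CJ\tau^2$. The last is at most $\epsilon\operatorname{tr}(AF')+\epsilon\operatorname{tr}(A'F)+\operatorname{tr}(GG')$. Altogether,
$$-\log\det(I-KK')\le CJ\tau^2+\epsilon\operatorname{tr}(AF')+\epsilon\operatorname{tr}(A'F).\tag{13}$$
The same bound holds for class 0, with $\epsilon=0$.

**The third term: averaging.** By (10), (13), the inequality $e^{(x+x')/2}\le(e^x+e^{x'})/2$ and symmetry,
$$1+\chi^2(Q\|P)\le\mathbb E\big[p^{Cc_0^2J}\exp\big(n\epsilon\operatorname{tr}(AF')\big)\big].$$
Condition on everything except the matchings that define $A$. For a pair $\{i,j\}\subseteq S$, put $f_{ij}=\exp(2n\epsilon F'_{ij})-1$. Since $2n\epsilon F'_{ij}\le4n\epsilon^2\le1$, we have $0\le f_{ij}\le4n\epsilon F'_{ij}$. Thus $\sum f_{ij}\le4n\epsilon\rho J$. Expanding the product over edges gives
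$$\mathbb E\prod_{\{i,j\}:A_{ij}=1}(1+f_{ij})\le\exp\Big(\frac er\sum f_{ij}\Big)\le\exp\Big(\frac{CJn\nu^2\epsilon^2}m\Big)\le p^{Cc_0^2J}.$$
For small $c_0$, (11) now gives $\chi^2(Q\|P)\le1/4$.

**The second term.** We may assume that $k\lambda\ge1$, so that $k\ge3$. Take $m=\lfloor(k-1)/2\rfloor$, $\Theta_0=I$ and $\Theta_1=\Theta(c_0\lambda\mathbf 1_S,I)$. Then $\Delta$ has $2m+1\le k$ nonzero entries, $\|\Delta\|_F\le1$ and $\Delta_{11}=c_0^2m\lambda^2$. Apply (13) with $\epsilon=0$, and then (11).

**The fourth term.** We may assume that $\min\{R,d\}\ge\sqrt n$. Let $m=\lfloor\min\{R,d\}\rfloor-1$, and fix $S_0\subseteq\{2,\dots,p\}$ of size $m^2$. Let $\Omega$ be diagonal, equal to $2$ on $S_0$ and to $1$ elsewhere.

Take $\Theta_0=\Theta(a,I)$ and $\Theta_1=\Theta(a,\Omega)$. Under $P$ let $a=0$. Under $Q$ let $a=c_0n^{-1/2}\mathbf 1_S$, where $S$ is a uniform $m$-subset of $S_0$. The spectra lie in $[1/3,3]$. The matrix $\Delta$ is diagonal, with at most $m^2+1\le R^2\le s$ nonzero entries, each of size at most one. So all these pairs lie in the class.

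The entry $\Delta_{11}$ is $0$ under $P$ and $-c_0^2m/(2n)$ under $Q$. Multiplying the coordinates in $S_0$ by $\sqrt2$ in class 1 turns $\Theta_1$ into $\Theta(a/\sqrt2,I)$. Hence (13), with $\epsilon=0$ and $\tau=c_0n^{-1/2}$, gives
$$1+\chi^2(Q\|P)\le\mathbb Ee^{Cc_0^2J}\le\exp(e^{Cc_0^2}-1)\le5/4.\qquad\square$$

## E Proof of Theorem 5

Use the construction for the third term, but with $\epsilon^2=c_0^2/(m\nu)$. The pairs still lie in the class, and $\Delta_{11}\ge c\sqrt q\lambda^2$. Put $J_0=q\lambda^2$ and
$$\Phi(z)=-\frac n2\sum_y\log\det(I-zK_yK_y').$$
This power series has nonnegative coefficients and no constant term. In each class, $-\log\det(I-KK')\le2\|K_{\mathcal V}\|_F\|K'_{\mathcal V}\|_F\le C(J\tau^2+J^2\epsilon^2)$. Thus
$$\Phi(1)\le Cc_0^2J(1+J/J_0)\log p.$$

Let $L_K$ be the likelihood ratio of a component with respect to $P$. The Ornstein–Uhlenbeck operator with correlation $\sqrt z$ maps $L_K$ to $L_{zK}$, and multiplies the Hermite component of degree $2j$ by $z^j$. The odd components vanish. By the calculation behind (10), the degree-$2j$ components of $L_K$ and $L_{K'}$ therefore have inner product equal to the coefficient of $z^j$ in $e^{\Phi(z)}$.

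For any $z\in(0,1]$, the sum of these coefficients over $j\le\ell$ is at most $z^{-\ell}e^{z\Phi(1)}$. Choose $z=\min\{1,J_0/J\}$. Then $z\Phi(1)\le Cc_0^2J\log p$ and $z^{-\ell}\le e^{\ell J/J_0}$.

Consequently, for $\ell\le c_0^2J_0\log p$, the projection of $dQ/dP$ onto polynomials of degree at most $\ell$ has squared norm at most $\mathbb Ep^{Cc_0^2J}\le5/4$, by (11). Its constant component is $1$, so Cauchy–Schwarz completes the proof. $\square$

## F Proof of Theorem 6

Use half of the data for Lemma 1, and let $U,V$ have columns $u_i,v_i$.

Suppose first that $n\ge d^2\log p$. On the other half of the data,
$$U+U^T-U^T\widehat\Sigma_0U-\Theta_0=-(U-\Theta_0)^T\Sigma_0(U-\Theta_0)-U^TW_0U.$$
The entries on the right are at most $C(d\lambda^2+\lambda)\le C\lambda$ in absolute value. Estimate $\Theta_1$ in the same way and subtract.

Otherwise, the hypothesis forces $R\lambda\le1$. Let $T=\lceil\log_4(1/\lambda)\rceil$, which is at most $\log p$. Divide the remaining data into folds of sizes $n_t=\lfloor2^{t-T-2}n\rfloor\ge\log p$, for $t=1,\dots,T$. Start from $\widehat D_0=0$ and $\epsilon_0=M$.

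Assume inductively that $\|\widehat D_{t-1}-\Delta\|_\infty\le\epsilon_{t-1}$. As in [2], soft-threshold $\widehat D_{t-1}$, here at level $\epsilon_{t-1}$. The result $Z$ is supported within the support of $\Delta$, and $\|Z-\Delta\|_\infty\le2\epsilon_{t-1}$. Find a symmetric $D$ such that
$$\|D\|_{\rm op}\le M,\qquad\|D\|_F\le R,\qquad\max_i\|(D-Z)^Te_i\|_1\le2k\epsilon_{t-1},\qquad\|D-Z\|_1\le2s\epsilon_{t-1}.$$
These constraints are convex, and $\Delta$ satisfies them. The symmetric matrix $E=\Delta-D$ has absolute row sums at most $4k\epsilon_{t-1}$, hence operator norm at most $4k\epsilon_{t-1}$. Also $\|E\|_1\le4s\epsilon_{t-1}$.

On fold $t$, set
$$\widehat D_t=D+U^T\big(\widehat\Sigma_0-\widehat\Sigma_1-\widehat\Sigma_0D\widehat\Sigma_1\big)V.$$
By (3), the conditional mean of $(\widehat D_t-\Delta)_{ij}$ is $e_i^TEb_j+a_i^TEe_j+a_i^TEb_j$. By Lemma 1 and the hypothesis on $n$, its absolute value is at most
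$$C(k\lambda+q\lambda^2)\epsilon_{t-1}\le\epsilon_{t-1}/4.$$
By (7), every entry is within $C(\sqrt{\log p/n_t}+R\log p/n_t)\le C2^{T-t}\lambda$ of its conditional mean. The induction therefore continues with $\epsilon_t=\epsilon_{t-1}/4+C2^{T-t}\lambda$. Finally,
$$\epsilon_T\le4^{-T}M+C\lambda\sum_{j\ge0}2^{-j}\le C\lambda,$$
and the total failure probability is at most $p^{-2}+CTp^{-4}\le1/p$. $\square$
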